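# Sequence Form and Evolutionary Dynamics: A Classification of the Exactly Compressible Direct and Imitative Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatti and Restelli (2016) compressed the normal–form logit dynamic of an extensive–form game into a polynomial–time sequence–form dynamic, and asked whether every normal–form dynamic can be treated likewise. We classify two continuous–time families under mild regularity assumptions: direct dynamics, whose switching rates depend on the current, candidate and mean payoffs, and imitative dynamics, whose rates depend on the first two. A compression must be exact against every piecewise–constant behavior of the opponent. Within these families, a sequence–form equivalent exists in all games precisely for the replicator dynamic, started from behavioral strategies, and for direct dynamics that ignore the current payoff. Every other direct dynamic, including Smith's, needs a $1-o(1)$ fraction of the exponentially many normal–form variables in some games, however the variables are chosen. This bound is unconditional. For direct rates that ignore the current payoff and are polynomial–time computable, with bounded payoffs and the usual normalizations, high–precision evaluation is polynomial if the rate is analytic and #P–hard if it has a kink at a rational point.

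## Introduction

Evolutionary dynamics describe how adaptive players revise their strategies, and they are a standard model of multi–agent learning (Sandholm 2010). They are defined on the normal form. In an extensive–form game, however, the set $P$ of a player's plans can be exponentially larger than the set $Q$ of her sequences (von Stengel 1996). It is therefore important to know which dynamics can be followed without storing one probability per plan.

The known positive results rest on exponential weights. Gatti, Panozzo, and Restelli (2013) moved the replicator dynamic to the sequence form. Gatti and Restelli (2016, Theorem 6 and Corollary 8) did so for the logit dynamic. Farina et al. (2022), building on Takimoto and Warmuth (2003), simulated normal–form multiplicative weights in linear time per step. The Brown–von Neumann–Nash (BNN) rule has been applied separately at each information set (Zhang and Stella 2026), but this gives a different dynamic from the normal–form one. Question 9 of Gatti and Restelli (2016) asks whether all normal–form dynamics have polynomial sequence–form equivalents. They conjectured a negative answer and named the Smith and BNN dynamics as candidates.

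A related distinction is known for heterogeneous populations. There the best–response dynamic can be aggregated (Ely and Sandholm 2005), whereas dynamics with payoff–dependent switching rates generally cannot (Zusai 2018). The failure of one aggregate, however, leaves open whether a few additional variables would suffice.

**Original contributions** We extend the logit theorem to a classification of the direct dynamics (1) and the imitative dynamics (2) defined below. A direct dynamic is a *target* dynamic if its rate ignores the current payoff. An imitative dynamic has a *degree* $D$, which is infinite when its net rate is not a polynomial.

| Dynamic | Variables needed (worst case) | Sequence–form equation |
|---|---|---|
| Target, analytic rate (e.g., logit) | at most $\lvert Q\rvert$ | polynomial time |
| Target, rate with a rational kink (e.g., BNN) | at most $\lvert Q\rvert$ | #P–hard |
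| Direct, not target (e.g., Smith) | $(1-o(1))\lvert P\rvert$ | none |
| Imitative, $D=1$ (replicator; known) | at most $\lvert Q\rvert$ | polynomial time |
| Imitative, $2\le D<\infty$ | $\Theta(\lvert Q\rvert^D)$ | none |
| Imitative, $D=\infty$ (e.g., Fermi rule) | $\lvert P\rvert-1$ | none |

The second column concerns exact reproduction, from a completely mixed behavioral strategy, against every piecewise–constant opponent. The running times concern evaluation to $L$ bits, with bounded payoffs, polynomial–time computable rates and the usual normalizations.

In particular, the conjecture holds for both candidates, for different reasons: Smith fails in space, unconditionally, and BNN fails in time, unless FP = #P. We also show that mixing the replicator and logit dynamics, each of which is compressible, gives an incompressible dynamic.

## Game theoretical preliminaries

**Normal form and sequence form** We consider finite two–player games with perfect recall, study player 1, and omit her index. The set $Q$ contains the empty sequence $\emptyset$. We write $q\to h$ if sequence $q$ leads directly to information set $h$, $A(h)$ for the actions at $h$, and $q|a$ for the extension of $q$ by $a$.

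A reduced plan $p\in P$ is identified with the set of sequences it plays, and $\mathbf x^p\in\{0,1\}^Q$ is its indicator vector. A *state* is a distribution $\pi$ on $P$. Its sequence–form strategy is $\mathbf x(\pi)=\sum_p\pi(p)\mathbf x^p$. Given the opponent's sequence–form strategy $\mathbf x_2$ and the sequence–form payoff matrix $U_1$, put
$$\mathbf g=U_1\mathbf x_2,\qquad u_p=\mathbf g\cdot\mathbf x^p,\qquad \bar u=\mathbf g\cdot\mathbf x(\pi).$$

A completely mixed behavioral strategy induces a *product state*, in which $\pi(p)$ is the product of the probabilities of the actions of $p$. These states form the interior of the Wright manifold (Cressman 2003).

**Evolutionary dynamics** We follow the revision–protocol framework of Sandholm (2010). A *direct dynamic* is
$$\dot\pi(p)=\kappa\sum_{p'\in P}\Big[\pi(p')\rho(u_{p'},u_p,\bar u)-\pi(p)\rho(u_p,u_{p'},\bar u)\Big].\tag{1}$$
The rate $\rho:\mathbb R^3\to[0,\infty)$ is locally Lipschitz, and each function $\rho(u,v,\cdot)$ is $C^\infty$ on a dense open set. The speed $\kappa>0$ is a continuous function of $(u_p)_{p\in P}$. We speak of a *target dynamic* if $\rho(u,v,m)=f(v,m)$ does not depend on $u$.

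An *imitative dynamic* is
$$\dot\pi(p)=\pi(p)\sum_{p'\in P}\pi(p')\,\psi(u_p,u_{p'}),\tag{2}$$
where the net rate $\psi:\mathbb R^2\to\mathbb R$ is continuous, antisymmetric and not identically zero. Its *degree* is $D=\sup_v\deg\psi(\cdot,v)\ge1$, where a function that is not a polynomial has degree $\infty$. By antisymmetry, $D=1$ exactly when $\psi=c(u-v)$ for a constant $c$. We call this case the replicator dynamic.

**Example 1.** *The logit dynamic has $\rho=e^{v/\eta}$ and $\kappa=1/\sum_pe^{u_p/\eta}$. The BNN and Smith dynamics have $\kappa=1$, with $\rho=[v-m]_+$ and $\rho=[v-u]_+$ respectively. The Fermi imitation rule has $\psi=\tanh((u-v)/2\eta)$ and $D=\infty$.*

**Realization equivalence** Two states are realization equivalent if they have the same sequence–form strategy. A *schedule* is a finite, possibly empty, list of opponent strategies, each played for a given duration. We write $\pi^S$ for the state reached from $\pi$ under schedule $S$. States $\pi,\pi'$ are *indistinguishable* if $\mathbf x(\pi^S)=\mathbf x(\pi'^S)$ for every $S$. This property persists when the same schedule is applied to both states.

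**Definition 2.** *A sequence–form equivalent of a dynamic is an equation $\dot{\mathbf x}=\Phi(\mathbf x,\mathbf x_2)$ whose unique solution from $\mathbf x(\pi(0))$ is $\mathbf x(\pi(t))$, for every product state $\pi(0)$ and every schedule.*

Allowing every schedule agrees with the logit theorem. That theorem holds from all pairs of normal–form states, so it is a pointwise identity between vector fields and remains true however the opponent moves.

Our lower bounds apply to a much more permissive kind of compression.

**Definition 3.** *A representation of dimension $d$ at a state $\pi$ is a map $z$ from schedules to $\mathbb R^d$ such that:*

- *$z$ is continuous in the durations when the list of opponent strategies is fixed;*
- *if $z(S)=z(S')$, then $\pi^S$ and $\pi^{S'}$ are indistinguishable.*

A sequence–form equivalent gives a representation with $d=|Q|$. More generally, any well–posed equation $\dot z=\Phi(z,\mathbf x_2)$ in $\mathbb R^d$ gives a representation, provided that $\mathbf x$ is some function of $z$. No efficiency is required, and the representation may be tailored to the initial state.

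## Normal–form equivalent target dynamics

For a target dynamic with rate $f$, consider the equation
$$\dot{\mathbf x}=\kappa|P|\,(\mathbf F-F_\emptyset\,\mathbf x),\qquad \mathbf F=\frac1{|P|}\sum_{p\in P}f(u_p,\mathbf g\cdot\mathbf x)\,\mathbf x^p.\tag{3}$$

**Theorem 4.** *Equation (3) is a sequence–form equivalent of the target dynamic, and it is valid from every initial state.*

*Proof.* Equation (1) becomes $\dot\pi(p)=\kappa[f(u_p,\bar u)-\pi(p)\sum_{p'}f(u_{p'},\bar u)]$. Multiply by $\mathbf x^p$, sum over $p$, and use $x^p(\emptyset)=1$. Solutions of (3) are unique because $f$ is locally Lipschitz. □

The sum defining $\mathbf F$ has exponentially many terms, so we turn to its cost. We allow the three usual speeds: $\kappa=1$, $\kappa=1/|P|$, and, when $f=f(v)>0$, $\kappa=1/\sum_pf(u_p)$.

Fix $f$ and a bound $M$. The *evaluation problem* takes a rational game with payoffs in $[-M,M]$, rational strategies $\mathbf x,\mathbf x_2$, and an integer $L$ in unary. It asks for each coordinate of the right side of (3) within $2^{-L}$. We call $f$ *polynomial–time computable* if, on each compact set, its value at a rational point can be found within $2^{-L}$ in time polynomial in $L$ and the length of the point.

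We use the following known recursion (Gatti and Restelli 2016; Farina et al. 2022).

**Lemma 5.** *For positive weights $(\gamma_q)_{q\in Q}$, the vector $\mathbf Z(\gamma)=\sum_p\big(\prod_{q\in p}\gamma_q\big)\mathbf x^p$ can be computed with $O(|Q|)$ arithmetic operations.*

*Proof.* From the leaves up, compute $C_q=\gamma_q\prod_{h:q\to h}C_h$ and $C_h=\sum_{a\in A(h)}C_{q|a}$. These are the total weights of the partial plans rooted at $q$ and at $h$. A plan containing $q$ selects its partial plans at the sets $h$ with $q\to h$ independently. Hence $Z_\emptyset=C_\emptyset$ and $Z_{q|a}=Z_qC_{q|a}/C_h$. □

**Theorem 6.**

*(a) Let $f$ be a fixed finite linear combination of functions $v^re^{\lambda v}$, with integer $r\ge0$ and real $\lambda$. Given $\mathbf g$, equation (3) can be evaluated exactly with $O(|Q|)$ arithmetic operations and exponentials, with no bound on payoffs.*

*(b) Let $f$ be real analytic on $\mathbb R^2$ and polynomial–time computable. For every fixed $M$, the evaluation problem can be solved in polynomial time. Moreover, $O(L)$ calls to Lemma 5 give $\mathbf F$ within $2^{-L}$.*

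*Proof.* Note first that $|P|=Z_\emptyset(\mathbf 1)\le2^{|Q|}$.

(a) Run Lemma 5 with $\gamma_q=e^{(\lambda+\varepsilon)g_q}$, treated as a power series in $\varepsilon$ truncated after order $r$. Every divisor has a positive constant term and is thus invertible. The coefficient of $\varepsilon^r$ in the output is $\frac1{r!}\sum_pu_p^re^{\lambda u_p}\mathbf x^p$.

(b) The numbers $g_q$, $u_p$ and $\bar u$ lie in $[-M,M]$. Fix a compact rational interval $I\subset(0,\infty)$ containing $[e^{-M-1},e^{M+1}]$. By compactness, the functions $\varphi_m(s)=f(\log s,m)$, for $|m|\le M$, have uniformly bounded holomorphic extensions to a common ellipse whose foci are the endpoints of $I$.

For such functions, the degree–$N$ Chebyshev interpolant has error $O(\varrho^{-N})$ on $I$, where $\varrho>1$ depends only on the ellipse (Trefethen 2013, Theorem 8.2). Its monomial coefficients are linear combinations of the sampled values, with weights of size $2^{O(N)}$. Hence, in polynomial time, we can find a rational polynomial $R(s)=\sum_{i=0}^Nc_is^i$ with $N=O(L)$ and $|R-\varphi_{\bar u}|\le2^{-L-1}$ on $I$.

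Let $K\ge1$ be a Lipschitz constant of $f$ on $[-M-1,M+1]^2$. Compute dyadic numbers $\gamma_q>0$ with
$$|\log\gamma_q-g_q|\le 2^{-L-1}/(K|Q|).$$
For every plan, $s_p=\prod_{q\in p}\gamma_q$ then lies in $I$ and satisfies $|R(s_p)-f(u_p,\bar u)|\le2^{-L}$. Thus $\mathbf F$ is within $2^{-L}$ of
$$\frac1{|P|}\sum_pR(s_p)\mathbf x^p=\frac1{|P|}\sum_{i=0}^Nc_i\,\mathbf Z\big((\gamma_q^i)_q\big).$$
Each quantity $C_q,C_h,Z_q$ is a sum of at most $2^{|Q|}$ products of at most $|Q|$ dyadic weights, so it has polynomial bit length.

Finally, $|Q|+O(1)$ extra bits of $\mathbf F$ suffice to evaluate (3) at the first two speeds. At the third, (3) reads $\dot{\mathbf x}=\mathbf F/F_\emptyset-\mathbf x$, and $F_\emptyset\ge\min_{[-M,M]}f>0$. □

The logit theorem is the case $f=e^{v/\eta}$ of Theorems 4 and 6(a). Part (b) covers rates that do not factor over the tree, such as the smoothed BNN rate $\eta\log(1+e^{(v-m)/\eta})$ for fixed rational $\eta>0$.

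We say that $f$ has a *kink* at $(c,m)$ if $f(\cdot,m)$ agrees just left of $c$ with a function $\varphi_-$ and just right of $c$ with a different function $\varphi_+$, both analytic in a neighborhood of $c$. The next proof is in the spirit of the reduction from knapsack counting to volume by Dyer and Frieze (1988).

**Theorem 7.** *If $f$ is polynomial–time computable and has a kink at a rational point $(c,m)$, then the evaluation problem with $M\ge\max(|m|,|c|+1)$ is #P–hard, even in perfect–information games of depth three.*

*Proof.* Write $\varphi=f(\cdot,m)$. By continuity and analyticity, there are $r\ge1$ and $J\ne0$ with
$$\varphi_+(v)-\varphi_-(v)=J(v-c)^r+O(|v-c|^{r+1}).$$
For $\delta>0$, define
$$\Delta\varphi(s)=\sum_{i=0}^{r+1}(-1)^i\binom{r+1}{i}\varphi\big(s+(1-i)\delta\big).$$
Take $s=c+(r+1)\delta\ell$ with $\ell$ an integer, and suppose that all nodes lie in a fixed small neighborhood of $c$. If $\ell\neq0$, the nodes lie on one side of $c$, so $\Delta\varphi(s)=O(\delta^{r+1})$ uniformly in $\ell$. If $\ell=0$, only $c+\delta$ lies to the right of $c$, so $\Delta\varphi(c)=J\delta^r+O(\delta^{r+1})$.

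We reduce from the #P–complete problem of counting the solutions $z\in\{0,1\}^n$ of $a\cdot z=b$, for positive integers $a_1,\dots,a_n,b$. If there are $N$ solutions, then
$$\frac1{\Delta\varphi(c)}\sum_{z}\Delta\varphi\big(c+(r+1)\delta(a\cdot z-b)\big)=N+O(2^n\delta).\tag{4}$$
Choose a dyadic $\delta$ of polynomial length such that $2^n\delta$ and $n\delta(b+\sum_ja_j)$ are below a small constant depending on $f$. Then polynomially many bits of the numerator and denominator of (4) determine $N$. The denominator is computable from $f$. The numerator is a fixed linear combination of $r+2$ sums
$$\Sigma=\sum_z\varphi(t+\theta\cdot z),\qquad\theta=(r+1)\delta a,$$
with $t$ close to $c$.

To obtain $\Sigma$, let player 1 choose between Out, which pays $m$, and In. After In, player 2 chooses $j\in\{1,\dots,n\}$. Player 1 observes $j$, chooses $z_j\in\{0,1\}$, and receives $t+n\theta_jz_j$. All payoffs lie in $[-M,M]$.

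Let $\mathbf x_2$ be uniform and let $\mathbf x$ play Out. Then $\bar u=m$, the plan $(\mathrm{In},z)$ earns $t+\theta\cdot z$, and $\dot x(\mathrm{In})=\kappa\Sigma$. At the first two speeds, $\kappa$ is known. At the third, $\dot x(\mathrm{In})=\Sigma/(\Sigma+\varphi(m))$, from which $\Sigma=O(2^n)$ is recovered with a loss of $O(n)$ bits. □

The BNN rate has a kink at $(0,0)$, so Theorem 7 applies to it.

## Dynamics without a sequence–form equivalent

Each opponent strategy defines a vector field on the simplex of states. We write $Y\beta$ for the derivative of a function $\beta$ along a field $Y$, and $[Y,Y']=Y(Y')-Y'(Y)$ for the Lie bracket. The following lemma adapts the accessibility and observability arguments of nonlinear control (Krener 1974; Hermann and Krener 1977).

**Lemma 8.** *Let $\Omega$ be an open subset of the interior of the simplex in which distinct states are distinguishable. Take finitely many opponent strategies whose fields are smooth on $\Omega$. If these fields and their iterated brackets span at least $r$ dimensions at $\pi^0\in\Omega$, then every representation at $\pi^0$ has dimension at least $r$.*

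*Proof.* Shrink $\Omega$ so that the rank condition holds throughout it. For fields $X_1,\dots,X_s$ of the family, let $G(t_1,\dots,t_s)$ be the state reached from $\pi^0$ by following them for these durations. We consider only positive durations whose trajectory stays in $\Omega$. Choose $s\ge0$ maximal such that some such $G$ has rank $s$ at some point. On a small open set $O$ around that point, $G$ is an embedding onto a manifold $\mathcal M$.

Every field of the family is tangent to $\mathcal M$. Otherwise, appending it for a short time would give a map of rank $s+1$. All brackets are therefore tangent to $\mathcal M$, and $s\ge r$.

Distinct points of $O$ lead to distinguishable states. A representation thus maps $O\subseteq\mathbb R^s$ continuously and injectively into $\mathbb R^d$. Invariance of domain gives $d\ge s$. □

### Direct dynamics

For a finite set $\mathcal W\subset\mathbb R^k$, define the game $\Gamma_n(\mathcal W)$ as follows. Player 2 chooses $j\in\{1,\dots,n\}$ and $w\in\mathcal W$. Player 1 observes only $j$, chooses $a\in\{1,\dots,k\}$, and receives $w_a$. For fixed $\mathcal W$, the game has $O(n)$ nodes, $|Q|=kn+1$, and $P=\{1,\dots,k\}^n$. The sequence–form strategy of a state consists of its marginals $\xi_1,\dots,\xi_n$.

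Put $y=k^{n-1}\pi$. Against the pure strategy $(j,w)$, dynamic (1) is, up to a positive constant factor,
$$\dot y(p)=X_{j,w}(y)(p)=B^w(\xi_j)_{p_j}-E^w(\xi_j)_{p_j}\,y(p),\tag{5}$$
where, with $m=\xi\cdot w$,
$$B^w(\xi)_b=\sum_a\xi(a)\rho(w_a,w_b,m),\qquad E^w(\xi)_b=\sum_a\rho(w_b,w_a,m).$$
These inflow and exit vectors satisfy
$$\mathbf 1\cdot B^w(\xi)=\xi\cdot E^w(\xi).\tag{6}$$

**Theorem 9.** *For every direct dynamic that is not a target dynamic, there are $k\ge2$ and a finite $\mathcal W\subset\mathbb R^k$ with the following property. For every even $n$, the game $\Gamma_n(\mathcal W)$ has a product state at which every representation has dimension at least*
$$k^n-(k^2-1)^{n/2}-kn=(1-o(1))\,|P|.\tag{7}$$

The theorem follows from the next two lemmas. A tilde denotes orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^k$.

**Lemma 10.** *If $\rho$ depends on its first argument, there are $k$, $\mathcal W$, and a nonempty open set $\Xi$ of completely mixed distributions on $k$ actions such that:*

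1. *all the maps $E^w,B^w$, for $w\in\mathcal W$, are smooth on $\Xi$;*
2. *for each $\xi\in\Xi$, the vectors $\tilde E^w(\xi)$, for $w\in\mathcal W$, are nonzero and span $\mathbf 1^\perp$;*
3. *no constant $\lambda$ satisfies $B^w(\xi)=\lambda E^w(\xi)$ for all $w\in\mathcal W$ and $\xi\in\Xi$.*

*Proof.* We shall take $\mathcal W$ to be the set of permutations of a nonconstant vector. Each map $\xi\mapsto\xi\cdot w$ is then open, so condition 1 holds on a dense open set of distributions. We also use that the permutations of a nonzero vector of $\mathbf 1^\perp$ span $\mathbf 1^\perp$. Let $\xi^*$ be the uniform distribution.

*Case 1: $E^w(\xi^*)$ is a nonconstant vector for some $k$ and $w\in\mathbb R^k$.* Then $w$ is nonconstant, and we let $\mathcal W$ consist of its permutations. Permuting $w$ permutes $E^w(\xi^*)$. Hence condition 2 holds at $\xi^*$, and so on an open neighborhood $\Xi_0$. Let $\Xi$ be a dense open subset of $\Xi_0$ satisfying condition 1.

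If condition 3 failed, continuity and (6) would give $\xi\cdot E^w(\xi)=\lambda\,\mathbf 1\cdot E^w(\xi)$ on $\Xi_0$. Since $\mathbf 1\cdot E^w(\xi^*)>0$, evaluation at $\xi^*$ gives $\lambda=1/k$. Thus $(\xi-\xi^*)\cdot E^w(\xi)=0$ on $\Xi_0$. Put $\xi=\xi^*+t\zeta$ with $\zeta\in\mathbf 1^\perp$, divide by $t$, and let $t\to0$. This gives $\tilde E^w(\xi^*)=0$, a contradiction.

*Case 2: $E^w(\xi^*)$ is a constant vector for all $k$ and $w$.* Fix $u,m$ and put $N(v)=\rho(u,v,m)-\rho(0,v,m)$. Then $\sum_aN(w_a)=0$ for every list $w$ that has mean $m$ and contains $u$ and $0$. By appending to one such list, we see that the same holds for every list with mean $m$.

The lists $(m+s,m-s)$ and $(m+s,m+t,m-s-t)$ show that $s\mapsto N(m+s)$ is additive. Being continuous, it is linear. Therefore
$$\rho(u,v,m)=\rho(0,v,m)+K(u,m)(v-m),$$
where $K(u,m)=\rho(u,m+1,m)-\rho(0,m+1,m)$.

By hypothesis, $K(\cdot,m_0)$ is nonconstant for some $m_0$. It is bounded below because $\rho\ge0$, so it is not affine. Choose three points on which it is not affine, and a fourth that makes the mean equal to $m_0$. Let $k=4$ and let $\mathcal W$ consist of the permutations of this list. With $K^w(\xi)=(K(w_b,\xi\cdot w))_b$, we have
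$$\tilde E^w(\xi)=k\,\big((\xi^*-\xi)\cdot w\big)\,\tilde K^w(\xi).$$
At $\xi^*$, and hence nearby, the vectors $\tilde K^w(\xi)$ span $\mathbf 1^\perp$ and satisfy $K^w(\xi)\notin\operatorname{span}(\mathbf 1,w)$. Choose $\Xi$ in this neighborhood so that it satisfies condition 1 and avoids the hyperplanes $(\xi^*-\xi)\cdot w=0$. Then condition 2 holds, and $E^w(\xi)\notin\operatorname{span}(\mathbf 1,w)$ on $\Xi$.

On a nonempty slice $\{\xi\in\Xi:\xi\cdot w=m\}$, the vector $E^w$ does not vary. If condition 3 failed, (6) would make $\xi\cdot E^w$ constant on this slice. This forces $E^w\in\operatorname{span}(\mathbf 1,w)$, a contradiction. □

**Lemma 11.** *Let $n$ be even. Suppose that a dynamic in $\Gamma_n(\mathcal W)$ has the form (5), for any maps $E^w,B^w$ satisfying conditions 1–3 on a nonempty open set $\Xi$. Then bound (7) holds at some product state.*

*Proof.* Let $H_s\subseteq\mathbb R^P$ be spanned by the products $\prod_{j\in I}\phi_j(p_j)$ with $|I|=s$ and $\phi_j\in\mathbf 1^\perp$. These spaces form an orthogonal decomposition of $\mathbb R^P$. The space $V_s=H_0\oplus\dots\oplus H_s$ is spanned by the functions of at most $s$ coordinates. Thus $V_sV_t\subseteq V_{s+t}$ and $\dim V_1\le kn$. Let $\Omega$ be the set of interior states whose marginals all lie in $\Xi$.

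*Step 1: distinct states of $\Omega$ are distinguishable.* We show by induction on $s$ that the difference $\delta$ of any indistinguishable pair in $\Omega$ is orthogonal to $V_s$. For $s=1$, this says that the marginals agree.

Assume the claim for $s$, and let the opponent play $(j,w)$ for a short time. The pair stays in $\Omega$ and remains indistinguishable. Its marginals therefore agree at all times, and (5) gives $\dot\delta(p)=-E^w(\xi_j)_{p_j}\delta(p)$. For $\phi\in V_s$, differentiating $\delta(t)\cdot\phi=0$ yields
$$\sum_p\delta(p)\,E^w(\xi_j)_{p_j}\,\phi(p)=0.$$
By condition 2, the functions $E^w(\xi_j)_{p_j}\phi(p)$ and $V_s$ together span $V_{s+1}$. This completes the induction, and $s=n$ gives $\delta=0$.

*Step 2: a first bracket.* For a constant $\lambda$, consider fields $Y=\alpha\,(y-\lambda)+\beta$, where $\alpha:\Omega\to V_1$ and $\beta:\Omega\to\mathbb R^P$ are smooth and products are pointwise. We call $\beta$ the free term of this expression. Direct differentiation gives
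$$[Y,Y']=(Y\alpha'-Y'\alpha)(y-\lambda)+\big(Y\beta'-Y'\beta+\alpha'\beta-\alpha\beta'\big).\tag{8}$$
The bracket has the same form, and we always take its free term from (8). There are two cases.

*Case A.* For some $w,w'\in\mathcal W$ and $\xi,\xi'\in\Xi$, the tensor
$$T=\tilde E^w(\xi)\otimes\tilde B^{w'}(\xi')-\tilde B^w(\xi)\otimes\tilde E^{w'}(\xi')$$
is nonzero. Set $\lambda=0$ and $s_0=2$.

*Case B.* All these tensors vanish. Taking $(w',\xi')=(w,\xi)$ shows that $\tilde B^w(\xi)$ is a multiple of the nonzero vector $\tilde E^w(\xi)$. Taking arbitrary pairs then shows that the multiplier is a constant $\lambda$. Hence $B^w(\xi)=\lambda E^w(\xi)+c^w(\xi)\mathbf 1$ for smooth scalar functions $c^w$. By condition 3, some $c^w(\xi)$ is nonzero. For this pair set $(w',\xi')=(w,\xi)$, $s_0=1$, and
$$T=c^w(\xi)\big(\tilde E^w(\xi)\otimes\mathbf 1-\mathbf 1\otimes\tilde E^w(\xi)\big)\neq0.$$

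In both cases, every field (5) has the form above, with $\alpha$ equal to minus its exit rate and with free term in $V_{s_0-1}$. Let $\pi^0$ be the product state with marginal $\xi$ at odd coordinates and $\xi'$ at even ones.

Fix $1\le i\le n/2$ and apply (8) to $[X_{2i-1,w},X_{2i,w'}]$. Its free term takes values in $V_{s_0}$, and the two derivative terms in it lie in $V_{s_0-1}$. At $\pi^0$, the $H_{s_0}$–component of the free term is therefore $T(p_{2i-1},p_{2i})$.

*Step 3: further brackets.* Suppose that the free term $\beta'$ of $Y'$ takes values in $V_s$, where $s\ge s_0$. Apply (8) with $Y=X_{j,w''}$, for any $w''\in\mathcal W$. The terms $Y\beta'$, $Y'\beta$ and $\alpha'\beta$ all lie in $V_s$. The new free term thus lies in $V_{s+1}$, and modulo $V_s$ it equals $\tilde E^{w''}(\xi_j)_{p_j}\,\beta'(p)$.

Iterate this over a set $I$ of coordinates disjoint from $\{2i-1,2i\}$, with arbitrary $w^{(j)}\in\mathcal W$. We obtain a bracket whose free term at $\pi^0$ has highest component
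$$T(p_{2i-1},p_{2i})\prod_{j\in I}\tilde E^{w^{(j)}}(\xi_j)_{p_j}\ \in H_{s_0+|I|}.\tag{9}$$

*Step 4: counting dimensions.* By condition 2, the functions (9) for fixed $i$ span the space $\mathcal T_i$ of products of $T(p_{2i-1},p_{2i})$ with arbitrary functions of the other coordinates. Grouping the coordinates in pairs, the orthogonal complement of $\sum_i\mathcal T_i$ is $(T^\perp)^{\otimes n/2}$. Hence
$$\dim\sum_i\mathcal T_i=k^n-(k^2-1)^{n/2}.$$

Choose a basis of this sum among the functions (9). The corresponding free terms are linearly independent, as one sees from the highest component of a vanishing combination. At $\pi^0$, each bracket differs from its free term by an element of $(y-\lambda)V_1$, a space of dimension at most $kn$. The brackets therefore span at least as many dimensions as (7) states. Step 1 and Lemma 8 complete the proof. □

**Example 12.** *For the Smith dynamic, take $\mathcal W=\{(1,0),(0,1)\}$. Then $E^{(1,0)}=(0,1)$, so Case 1 of Lemma 10 applies with $k=2$. The game has $6n+1$ nodes and its normal form has $2^n-1$ degrees of freedom. For even $n$, every representation at a suitable product state needs at least $2^n-3^{n/2}-2n$ variables.*

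Lemma 11 also applies to hybrids that belong to neither family.

**Corollary 13.** *For $0<\mu<1$, the normal–form dynamic $\mu\cdot\text{replicator}+(1-\mu)\cdot\text{logit}$ satisfies the lower bound of Example 12.*

*Proof.* In the same game, with $\psi=u-v$, the dynamic has the form (5) with
$$B^w(\xi)_b=\frac{(1-\mu)\,e^{w_b/\eta}}{1+e^{1/\eta}},\qquad E^w(\xi)=(1-\mu+\mu\,\xi\cdot w)\mathbf 1-\mu w.$$
Conditions 1 and 2 hold for all completely mixed $\xi$. Condition 3 holds because $B^w$ is nonzero and independent of $\xi$, whereas $E^w$ varies with $\xi$. □

### Imitative dynamics

For dynamic (2), the degree determines the number of variables needed. The proof uses the fact that nonpolynomial ridge functions have a large span, which is familiar from neural networks (Leshno et al. 1993).

**Theorem 14.** *Consider an imitative dynamic of degree $D$.*

*(a) If $D<\infty$, then in every game and at every product state it has a representation of dimension at most $\sum_{i=1}^D\binom{|Q|}{i}$.*

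*(b) For every $n$, there are a game with $O(n)$ nodes, $2n+1$ sequences and $2^n$ plans, and a product state, at which the least dimension of a representation is exactly*
$$r=\sum_{i=1}^{\min(D,n)}\binom ni.$$

*Proof.* (a) Let $\mathcal L_D$ be the space of functions on $P$ that are polynomials of degree at most $D$ in $\mathbf x^p$. At a product state, $\log\pi\in\mathcal L_1$. By (2), the time derivative of $\log\pi$ always lies in $\mathcal L_D$, so $\log\pi$ stays in $\mathcal L_D$. Its class modulo constants determines $\pi$, and is therefore a representation of dimension $\dim\mathcal L_D-1$. Since $\mathbf x^p$ has entries in $\{0,1\}$, multilinear monomials span $\mathcal L_D$, which gives the bound.

(b) We use $\Gamma_n(\{-M,M\}^2)$, with actions labelled $0,1$. Here $\dim\mathcal L_D-1=r$ for finite $D$, and for $D=\infty$ the state itself has dimension $r$. It remains to prove the lower bound.

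By mixing, the opponent can produce any payoffs $u_p=v+\theta\cdot p$ with $|v|+n\max_j|\theta_j|\le M$. We shall use finitely many such payoffs, and we take $M$ large enough for all of them.

First, distinct interior states are distinguishable. Choose $u',u''$ with $c=\psi(u',u'')\ne0$. Under the payoffs $u_p=u''+(u'-u'')p_j$, dynamic (2) reads
$$\dot\pi(p)=c\,\pi(p)\,\big(p_j-\xi_j(1)\big).$$
Playing these payoffs for durations $t_1,\dots,t_n$ leads to the state $\pi(p)e^{c\,t\cdot p}/\Lambda(t)$, where $\Lambda(t)=\sum_p\pi(p)e^{c\,t\cdot p}$. Its probabilities of action $1$ form the vector $c^{-1}\nabla\log\Lambda(t)$. Since $\Lambda(0)=1$, indistinguishable states have the same function $\Lambda$ on the nonnegative orthant. They coincide, by linear independence of exponentials.

Next, put $s=\min(D,n)$. Choose $v$ such that $\chi(t)=\psi(v+t,v)$ is not a polynomial of degree less than $s$. Let $|p|$ denote the number of ones in $p$. We claim that the vectors $(\chi(\theta\cdot p))_{1\le|p|\le s}$, for $\theta\in\mathbb R^n$, span $\mathbb R^r$.

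Otherwise there is a nontrivial identity $\sum_pc_p\chi(\theta\cdot p)=0$ in $\theta$. Choose $p^*$ with $c_{p^*}\ne0$ and $i=|p^*|$ maximal. Take a finite difference of step $\varepsilon$ in each variable $\theta_j$ with $p^*_j=1$. Only the term of $p^*$ survives, so every $i$th difference of $\chi$ with equal steps vanishes. By Fréchet's classical theorem, a continuous function with this property is a polynomial of degree less than $i$. As $i\le s$, this proves the claim.

Choose $r$ values of $\theta$ giving independent vectors. In the coordinates $\ell_p=\log(\pi(p)/\pi(\mathbf 0))$, the field of the payoffs $u_p=v+\theta\cdot p$ is
$$\dot\ell_p=\sum_{p'}\pi(p')\big[\psi(u_p,u_{p'})-\psi(v,u_{p'})\big].$$
This tends to $\chi(\theta\cdot p)$ as $\pi$ tends to the point mass at $\mathbf 0$. The $r$ chosen fields are thus independent at every product state close enough to that point mass. They are polynomial in $\pi$, so Lemma 8 applies. □

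### Classification

Call a continuous function $\varphi:\mathbb R\to[0,\infty)$ *piecewise analytic* if finitely many rational points split $\mathbb R$ into closed intervals, on each of which $\varphi$ agrees with a function analytic in a neighborhood of that interval. The preceding results combine as follows.

**Theorem 15.**

*(a) A dynamic of the form (1) or (2) has a sequence–form equivalent in every game if and only if it is a target dynamic or the replicator dynamic.*

*(b) Consider a target dynamic at one of the three usual speeds, with rate $\varphi(v)$ or $\varphi(v-m)$, where $\varphi$ is piecewise analytic and polynomial–time computable. Unless FP = #P, its evaluation problem is polynomial for every fixed payoff bound if and only if $\varphi$ is analytic.*

*Proof.* (a) Target dynamics are covered by Theorem 4. The replicator case is due to Gatti, Panozzo, and Restelli (2013). In our notation, $\log\pi$ stays in $\mathcal L_1$, so $\pi(p)$ is proportional to $\prod_{q\in p}\gamma_q$ for some positive $\gamma$. This is the product state with action probabilities $C_{q|a}/C_h$ from Lemma 5. A product state is a smooth function of its sequence–form strategy, so the equation for $\mathbf x$ closes.

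Conversely, a sequence–form equivalent gives a representation of dimension $|Q|$. For any other direct dynamic, this contradicts Theorem 9 when $n$ is large. For an imitative dynamic with $D\ge2$, Theorem 14(b) with $n=4$ requires at least $10$ variables, while $|Q|=9$.

(b) If $\varphi$ is analytic, apply Theorem 6(b). Otherwise the rate has a kink at $(c,0)$ for some rational $c$, and Theorem 7 applies. □

## Conclusions and future work

The compression of the logit dynamic has two separate causes. Its rate ignores the current payoff, which closes the equation on the sequence form. Its rate is also analytic, which makes that equation tractable. Among direct dynamics (1), losing the first property makes almost all normal–form variables necessary in some games. Among the piecewise analytic rates of Theorem 15(b), losing the second makes evaluation #P–hard. Among imitative dynamics (2), only the replicator has a sequence–form equivalent in all games. This answers Question 9 of Gatti and Restelli (2016) in the negative.

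Our dimension bounds concern exact representations valid against every schedule, and our hardness result concerns high precision. They do not rule out coarse approximation, or compression of a single self–play trajectory. Theorem 14(a) bounds space only. We have not classified general hybrids, imitation rates that depend on the mean payoff, discrete–time dynamics, or agent–form dynamics.

## References

Cressman, R. 2003. *Evolutionary Dynamics and Extensive Form Games*. MIT Press.

Dyer, M. E., and Frieze, A. M. 1988. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing* 17(5):967–974.

Ely, J. C., and Sandholm, W. H. 2005. Evolution in Bayesian games I: Theory. *Games and Economic Behavior* 53(1):83–109.

Farina, G.; Lee, C.-W.; Luo, H.; and Kroer, C. 2022. Kernelized multiplicative weights for 0/1–polyhedral games: Bridging the gap between learning in extensive–form and normal–form games. In *ICML*. arXiv:2202.00237.

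Gatti, N.; Panozzo, F.; and Restelli, M. 2013. Efficient evolutionary dynamics with extensive–form games. In *AAAI*. arXiv:1304.1456.

Gatti, N., and Restelli, M. 2016. Sequence–form and evolutionary dynamics: Realization equivalence to agent form and logit dynamics. In *AAAI*.

Hermann, R., and Krener, A. J. 1977. Nonlinear controllability and observability. *IEEE Transactions on Automatic Control* 22(5):728–740.

Krener, A. J. 1974. A generalization of Chow's theorem and the bang–bang theorem to nonlinear control problems. *SIAM Journal on Control* 12(1):43–52.

Leshno, M.; Lin, V. Y.; Pinkus, A.; and Schocken, S. 1993. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6(6):861–867.

Sandholm, W. H. 2010. *Population Games and Evolutionary Dynamics*. MIT Press.

Takimoto, E., and Warmuth, M. K. 2003. Path kernels and multiplicative updates. *Journal of Machine Learning Research* 4:773–818.

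Trefethen, L. N. 2013. *Approximation Theory and Approximation Practice*. SIAM.

von Stengel, B. 1996. Efficient computation of behavior strategies. *Games and Economic Behavior* 14(2):220–246.

Zhang, T., and Stella, L. 2026. Teaching an old dynamics new tricks: Regularization–free last–iterate convergence in zero–sum games via BNN dynamics. In *AAMAS*. arXiv:2602.08938.

Zusai, D. 2018. Distributional stability and deterministic equilibrium selection under heterogeneous evolutionary dynamics. arXiv:1805.04895.
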